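\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Control sets and invariance pressure for almost all linear discrete-time systems with finite control range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We consider systems $x_{k+1}=Ax_k+Bu_k$ in any dimension with a prescribed set of $N\geq2$ input vectors $Bu$. For Lebesgue almost every $A$, a compact controlled invariant set with nonvoid interior exists if and only if the absolute value of the unstable determinant is less than $N$. A control set with nonvoid interior exists if and only if this inequality holds for both $A$ and $A^{-1}$. It is then unique and bounded, and a formula for its total invariance pressure is proved. The proofs rest on a local limit theorem for reachable sets. It also shows that, for almost every matrix, homogeneous self-affine sets have interior points as soon as the volume bound allows it.

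\textbf{MSC 2020.} 93B05, 37B40, 28A80, 94A17

\section{Introduction}

The data rate needed to keep a linear system in a bounded set is the logarithm of its unstable determinant. This paper asks whether the same determinant tells how many different control values are needed. We consider
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U, \label{sys}
\end{equation}
in $\R^d$, where $U\subset\R^m$ is finite, $\#U\geq2$, and $B$ is injective on $U$. If $A$ is invertible and hyperbolic, let $A^+$ and $A^-$ be its restrictions to the unstable subspace $E^u$ and the stable subspace $E^s$, and put
\[
\Delta^+:=|\det A^+|,\qquad \Delta^-:=|\det A^-|^{-1}.
\]

Colonius, Cossich, and Santana \cite{CCS} treat control ranges which are compact convex neighborhoods of the origin. For controllable hyperbolic systems they obtain a unique control set with nonvoid interior, which is bounded, and they show that its invariance pressure is $\log\Delta^++\min f$. They also introduce total invariance pressure, where the potential $f$ may depend on the state, and bound it from above. Their construction uses arbitrarily small corrections of the control. Likewise, the data rate theorems of Nair, Evans, Mareels, and Moran \cite{NEMM}, Kawan \cite{Kawan}, and Kostina, Peres, Ranade, and Sellke \cite{KPRS} restrict the transmitted symbols but not the number of control values. Reachability with finitely many control values has been studied by Bicchi, Marigo, and Piccoli \cite{BMP} and by Chitour and Piccoli \cite{CP}, who found that it depends on arithmetic properties of $A$.

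For finite $U$, the states in $E^u$ which can be kept bounded form a homogeneous self-affine set $\{\sum_kM^k\gamma_k\mid\gamma_k\in\Gamma\}$. This is a null set if $\#\Gamma\,|\det M|<1$. The general criteria for interior points require much more than the opposite inequality. Hare and Sidorov \cite{HS} assume $2|\det M|^d\geq1$ for two digits. Feng and Feng \cite{FF} obtain interior points for almost all digit sets if $\#\Gamma\,|\det M|^2>1$ and $\|M\|<1/2$, and they conjecture that the square can be dropped. Shmerkin \cite{Sh06} treats a region of diagonal $2\times2$ matrices. Even for Bernoulli convolutions, the results of Solomyak \cite{So} and Shmerkin \cite{Sh19} give a continuous density for almost every parameter only in $(2^{-1/2},1)$; for explicit parameters see Kittle and Kogler \cite{KK}. Recent results on the dimension of diagonal self-affine sets are due to Rapaport \cite{Ra}.

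Our main results show that the volume bound is almost surely the only obstruction. Fix any $B$ and $U$ as above. Then the following holds for Lebesgue almost every $A\in\R^{d\times d}$ (Theorems \ref{controlset} and \ref{pressure}).

\begin{enumerate}
\item[(a)] A static feedback with values in $U$ can make some compact set with nonvoid interior invariant if and only if $\Delta^+<\#U$.
\item[(b)] A control set with nonvoid interior exists if and only if $\max\{\Delta^+,\Delta^-\}<\#U$. It is then unique and bounded.
\item[(c)] For compact sets of initial states with nonvoid interior, the total invariance pressure of this control set is $\log\Delta^+$ plus the least mean of $f$ among the stationary control processes of entropy at least $\log\Delta^+$.
\end{enumerate}

Thus a relay with two prescribed values suffices for almost every $A$ with $\Delta^+<2$, whatever the dimension. We also obtain, for every finite $\Gamma\subset\R^d$ and almost every $M$ with spectral radius less than $1$ and $\#\Gamma\,|\det M|>1$, that the self-affine measure with equal weights has a H\"older continuous density (Corollary \ref{affine}). The exceptional null sets depend on the input vectors and are not explicit. Example \ref{golden} shows that exceptions occur even among controllable pairs $(A,B)$. Apart from standard tools, the proofs use one external result, a sum-product estimate of He and de Saxc\'e \cite{HdS}.

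The paper is organized as follows. Section \ref{s2} introduces modal coordinates and proves two properties of almost all eigenvalues. Section \ref{s3} bounds the number of controls which keep a state bounded, and Section \ref{s4} turns this bound into a local limit theorem. Section \ref{s5} determines the control set and Section \ref{s6} computes its total invariance pressure.

\section{Modal coordinates and generic eigenvalues\label{s2}}

In this section we fix the notation for Sections \ref{s2} to \ref{s4} and discard two null sets of eigenvalues.

Let $\A=\mathbb{K}_1\times\dots\times\mathbb{K}_r$ with $\mathbb{K}_i\in\{\R,\mathbb{C}\}$ and componentwise multiplication, and let $d\geq1$ be its real dimension. We write $|x|=\max_i|x_i|$, $\B=\{|x|\leq1\}$, and $\tr x=\sum_i\operatorname{Re}x_i$. The determinant of multiplication by $x$ is $\det x$, and $\hat g(\xi)=\int g(x)e^{-2\pi\imath\tr(\xi x)}dx$. Hyperplanes are real and affine. For quantities depending on $n$, the relation $p\lessapprox q$ means $p\leq e^{o(n)}q$, uniformly in the other variables. The letters $c,C$ denote positive constants which may change.

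Fix a finite set $\Gamma\subset\A$ such that the difference of any two distinct elements is invertible. A \emph{code} is a set $W\subset\Gamma^L$, $L\in\mathbb{N}$, with $N:=\#W\geq2$. The parameter $z$ ranges over
\[
\Omega:=\{z\in\A\mid 0<|z_i|<1\text{ for all }i\},
\]
and we put $T=T_z:=z^{-L}$ and $\Delta=\Delta_z:=|\det T_z|$. A word $w\in W^n$ is a string $(\gamma_1,\dots,\gamma_{nL})$ of elements of $\Gamma$. Let
\[
\pi_z(w):=\sum_k\gamma_kz^k,\qquad\dot\pi_z(w):=\sum_kk\gamma_kz^k,\qquad\Pi_z(w):=(\pi_z(w),\dot\pi_z(w))\in\A^2.
\]
The solution of $x_k=z^{-1}x_{k-1}-\gamma_k$, $x_0=x$, at time $nL$ is
\[
\varphi_z(x,w):=T^n(x-\pi_z(w)).
\]

The first lemma is a version, for hyperplanes, of the exponential separation used by Hochman \cite{Ho}.

\begin{lemma}\label{sep}
For almost every $z\in\Omega$ and every $\varepsilon>0$ there is $R>0$ such that for all large $n$ and every hyperplane $H\subset\A^2$
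\[
\#\{w\in W^n\mid\dist(\Pi_z(w),H)\leq e^{-Rn}\}\leq e^{\varepsilon n}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon$ and a compact set $Z\subset\Omega$. Suppose that the inequality fails for some $z\in Z$, $H$, and large $n$. Consider the positions at which two strings of the set in question differ for the first time. These positions distinguish the strings, so there are at least $\varepsilon n/\log\#\Gamma$ of them. Hence $2d$ of them have the form $k_0+n_a$ with $k_0\geq0$ and $1\leq n_1<\dots<n_{2d}\leq M$, where $M$ does not depend on $n$ or $R$.

The corresponding differences of $\Pi_z$ are $z^{k_0}(f_a(z),\dot f_a(z)+k_0f_a(z))$. Here $f_a$ is a polynomial with coefficients in $\Gamma-\Gamma$ and lowest term $e_az^{n_a}$, $e_a\neq0$, and $\dot f_a=zf_a'$. These $2d$ vectors are bounded and lie within $2e^{-Rn}$ of a proper subspace. Therefore the real determinant
\[
\Theta_f(z):=\det\big((f_a(z),\dot f_a(z))_{a=1}^{2d}\big)
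\]
satisfies $|\Theta_f(z)|\leq e^{(C-R)n}$.

Let $\mathcal{T}$ be the compact space of all tuples $f$ of power series with coefficients and lowest terms as above. Let $\sigma_1,\dots,\sigma_d:\A\to\mathbb{C}$ be the coordinates and the conjugates of the complex coordinates, and put $\zeta_j=\sigma_j(z)$. Up to a nonzero constant, $\Theta_f$ is the determinant with rows $(\sigma_jf_a)_a$ and $(\sigma_j\dot f_a)_a$. Its lexicographically lowest term is
\[
\prod_{j=1}^d(n_{2j}-n_{2j-1})\,\sigma_j(e_{2j-1}e_{2j})\,\zeta_j^{\,n_{2j-1}+n_{2j}}\neq0.
\]
Thus $\Theta_f$ is a nonzero real analytic function on $\{|z|<1\}$. Near each point of $\mathcal{T}\times Z$, a directional derivative of some order of $\Theta_f$ is therefore bounded away from zero. The one-variable sublevel set estimate, Fubini's theorem, and compactness give
\[
\vol\{z\in Z\mid|\Theta_f(z)|\leq\delta\}\leq C\delta^c\quad\text{for all }f\in\mathcal{T},\ \delta>0.
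\]
At most $e^{Cn}$ tuples occur for given $n$. For large $R$ the assertion follows from the Borel--Cantelli lemma.
\end{proof}

The second lemma is the argument of Erd\H{o}s and Kahane, cf. \cite{PSS}, carried out in $\A$.

\begin{lemma}\label{EK}
For almost every $\theta\in\A$ with all $|\theta_i|>1$ there is $\delta>0$ with the following property. If $n$ is large and $e^{-\delta n}\leq|\xi|\leq e^{\delta n}$, then at least $\delta n$ of the numbers $y_j=\tr(\xi\theta^j)$, $0\leq j<n$, have distance at least $\delta$ from $\mathbb{Z}$.
\end{lemma}

\begin{proof}
We may restrict $\theta$ to a compact set on which $1,\theta,\dots,\theta^{d-1}$ is a basis of $\A$. Let $\rho$ be small and $\delta<\rho$. Consider the pairs $(\theta,\xi)$ with $\xi$ as above for which $\dist(y_j,\mathbb{Z})\geq\rho$ holds for fewer than $\delta n$ indices. Label such a pair by this set of indices, by the fractional parts of the corresponding $y_j$, and by $y_0,\dots,y_{2d-1}$, all numbers being rounded down to multiples of $\rho$. There are at most $e^{\kappa(\delta)n}$ labels, where $\kappa(\delta)\to0$ as $\delta\to0$ for fixed $\rho$.

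Let $(\theta,\xi)$ and $(\theta',\xi')$ have the same label. Each difference $y_j-y_j'$ lies within $2\rho$ of $\mathbb{Z}$, and the first $2d$ lie within $2\rho$ of $0$. The differences satisfy a monic linear recurrence of order $2d$ with bounded coefficients. For small $\rho$, induction gives $|y_j-y'_j|\leq2\rho$ for all $j<n$.

If $P$ is the characteristic polynomial of $\theta'$, it follows that $|\tr(\xi P(\theta)\theta^j)|\leq C$ for $j<n-d$. Hence $|\xi P(\theta)\theta^{n-2d}|\leq C$. For small $\delta$, some $\theta_i$ thus lies within $e^{-cn}$ of a root of $P$, with $c$ independent of $\delta$. So every label accounts for a set of $\theta$ of measure at most $Ce^{-cn}$. Choose $\delta$ with $\kappa(\delta)<c$ and apply the Borel--Cantelli lemma.
\end{proof}

\section{Counting the controls which keep a state bounded\label{s3}}

On average, a state is kept bounded by about $(N/\Delta)^n$ words of length $n$. Here we show that, for $\Delta<N$, no state admits exponentially more. For scalar systems such a bound follows from Shmerkin's theorem on $L^q$ dimensions \cite{Sh19}, and we follow his strategy of producing a set which is almost invariant under convolution. Because the eigenvalues have different moduli, we replace his inverse theorem by an induction over all quotient spaces.

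Fix $z$ as in Lemma \ref{sep} and omit it from the notation. On $X=\A^2$ let $S(x,y)=(Tx,T(y-Lx))$. Then $\Pi(uv)=\Pi(u)+S^{-j}\Pi(v)$ for $u\in W^j$. Choose a Euclidean norm on $X$ with $a\|x\|\leq\|Sx\|\leq a'\|x\|$, where $a>1$.

For an arbitrary subspace $V\subset X$ put $V_j=S^jV$ and $|x|_j=\dist(S^jx,V_j)$. These are Euclidean norms on $X/V$ with $a|x|_j\leq|x|_{j+1}\leq a'|x|_j$. Let $J(V)$ be the Jacobian of the map $X/V\to X/SV$ induced by $S$, and let
\[
\chi_n(V):=\sum_{j=0}^{n-1}\max\{0,\log(N/J(V_j))\}.
\]
We call $w\in W^n$ \emph{$C$-close} to $x\in X/V$ if $|x-\Pi(w)|_n\leq C$. Fix $C_0$ with $C_0+6+\max_{w\in W}\|S\Pi(w)\|\leq aC_0$. Then
\begin{equation}
\text{proper prefixes of a word $(C_0+6)$-close to $x$ are $C_0$-close to $x$.}\label{prefix}
\end{equation}
Define
\[
F_n(V,x):=e^{-\chi_n(V)}\,\#\{w\in W^n\mid w\text{ is $C_0$-close to }x\}.
\]
Replacing $C_0$ by another constant changes $\sup_xF_n(V,x)$ by a bounded factor.

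\begin{proposition}\label{count}
One has $F_n(V,x)\lessapprox1$, uniformly in $V$ and $x$.
\end{proposition}

\begin{proof}
We use induction on the codimension $k$ of $V$. For $k=0$ one has $F_n=1$. Let $k\geq1$ and let $M_n$ be the supremum of $F_n$ in codimension $k$. By (\ref{prefix}),
\begin{equation}
F_{m+n}(V,x)=e^{-\chi_m(V)}\sum_{u\in W^m}F_n\big(V_m,S^m(x-\Pi(u))\big)\leq F_m(V,x)M_n.\label{rec}
\end{equation}
Hence $\omega=\lim\frac1n\log M_n$ exists and $M_n\geq e^{\omega n}$. Suppose that $\omega>0$, and put
\[
H_n(V,\varepsilon):=\{x\in X/V\mid F_n(V,x)\geq e^{(\omega-\varepsilon)n}\}.
\]

\textbf{Step 1.} We find a sequence $n\to\infty$, subspaces $V$, sets $H=H_n(V,o(1))$, and finitely supported probability measures $\nu$ on $X/V$ with the following properties. The supports have bounded $|\cdot|_0$-diameter, every unit ball of $|\cdot|_n$ has mass at most $e^{-c_0n}$ with fixed $c_0>0$, and
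\begin{equation}
\sup_x\nu^{*\ell}(x-H^+)\gtrapprox1\quad\text{for every fixed }\ell\in\mathbb{N}.\label{conv}
\end{equation}
Here $H^+$ is the $1$-neighborhood of $H$ for $|\cdot|_n$.

Let $\mathcal{N}_n$ denote the covering number by unit balls of $|\cdot|_n$, and let
\[
\beta:=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log\sup_V\mathcal{N}_n(H_n(V,\varepsilon))\in[0,\infty).
\]
Choose a sequence of sets $H'=H_n(V,o(1))$ with $\mathcal{N}_n(H')\gtrapprox e^{\beta n}$. Take $R$ from Lemma \ref{sep} for $\varepsilon=\omega/2$. Fix $0<\eta<\min\{1/2,(\log a)/R\}$ and put $m=\lfloor\eta n\rfloor$, $n'=n-m$.

By (\ref{rec}), $H'\subset H_m(V,o(1))$, so $\mathcal{N}_m(H')\lessapprox e^{\beta m}$. Hence some unit ball $Q$ of $|\cdot|_m$ satisfies $\mathcal{N}_n(H'\cap Q)\gtrapprox e^{\beta n'}$. Let $\mathcal{P}\subset W^m$ consist of the words which are $(C_0+1)$-close to the center of $Q$. Then $\#\mathcal{P}=e^{\chi_m(V)+\omega m+o(n)}$. Let $\nu$ be the law of $S^m\Pi(u)\in X/V_m$ for uniformly distributed $u\in\mathcal{P}$. By Lemma \ref{sep} and the choice of $\eta$, every unit ball of the norm $|\cdot|_{n'}$ on $X/V_m$ has mass $\lessapprox e^{-\omega m/2}$.

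For $x\in H'\cap Q$, the mean of $F_{n'}(V_m,S^m(x-\Pi(u)))$ over $u\in\mathcal{P}$ is $\gtrapprox e^{\omega n'}$ by (\ref{rec}), while its maximum is $\lessapprox e^{\omega n'}$. Thus there is $H=H_{n'}(V_m,o(1))$ such that $\nu*1_{H^+}\gtrapprox1$ on the $1$-neighborhood of $S^m(H'\cap Q)$. Since $\mathcal{N}_{n'}(H)\lessapprox e^{\beta n'}$, we get $\|\nu*1_{H^+}\|_2^2\gtrapprox\vol H^+$. Plancherel's theorem and Jensen's inequality now give
\[
\|\nu^{*\ell}*1_{H^+}\|_\infty\geq\frac{\|\nu^{*\ell}*1_{H^+}\|_2^2}{\vol H^+}\geq\left(\frac{\|\nu*1_{H^+}\|_2^2}{\vol H^+}\right)^{\ell}\gtrapprox1.
\]
After renaming $(n',V_m)$ as $(n,V)$, this is (\ref{conv}). The remaining steps contradict it. We abbreviate $F_j(x)=F_j(V,x)$.

\textbf{Step 2.} For integers $j>h\geq1$ let
\[
G_j:=\{x\mid F_j(x)\geq e^{\omega h/2}F_{j-h-1}(x)>0\}.
\]
Write $\log M_{h+1}=(h+1)(\omega+\delta_h)$, so that $\delta_h\to0$. For $x\in H$, telescoping shows that the sum of $\log(F_j(x)/F_{j-h-1}(x))$ over $h<j\leq n$ is at least $(h+1)\omega n-o(n)$. Every term is at most $\log M_{h+1}$. Consequently,
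\begin{equation}
\#\{h<j\leq n\mid x\notin G_j\}\leq2\delta_hn/\omega+o(n)\quad\text{for }x\in H.\label{most}
\end{equation}

Let $G_j^+$ be the $5$-neighborhood of $G_j$ for $|\cdot|_j$. We show that
\begin{equation}
G_j^+\text{ fills a proportion at most }e^{-\omega h/2+o(h)}\text{ of }I\label{porous}
\end{equation}
for every segment $I$ of $|\cdot|_{j-h}$-length $1$, uniformly in $j$ and $V$.

First let $|v|_0=1$ and $V'=V+\R v$. Then $J(V_i)=J(V_i')\,|v|_{i+1}/|v|_i$, hence $\chi_h(V')\leq\chi_h(V)+\log|v|_h$. A word of length $h$ is $C$-close to $x+tv$ for an interval of $t$ of length at most $2C/|v|_h$, and only if it is $C$-close to $x$ modulo $V'$. The induction hypothesis gives
\begin{equation}
\int_\R\#\{w\in W^h\mid w\text{ is $(C_0+5)$-close to }x+tv\}\,dt\leq e^{\chi_h(V)+o(h)},\label{line}
\end{equation}
and this holds for every subspace of codimension $k$.

Now let $P$ be the number of words of length $j-h$ which are $C_0$-close to some point of $I$. For $y\in I$ let $P(y)$ be the number of words of length $j$ which are $(C_0+5)$-close to $y$. By (\ref{prefix}) and by (\ref{line}) for $V_{j-h}$, the mean of $P(y)$ over $I$ is at most $Pe^{\chi_h(V_{j-h})+o(h)}$. Suppose that $|x-y|_j\leq5$ with $x\in G_j$. By (\ref{prefix}), $P>0$ and at least $P/N$ words of length $j-h-1$ are $C_0$-close to $x$. Therefore $P(y)\geq e^{\omega h/2+\chi_h(V_{j-h})}P/N$. Markov's inequality proves (\ref{porous}).

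\textbf{Step 3.} We construct nested partitions of the support of $\nu$, starting with a single cell at level $0$. Every cell of level $j$ is divided into at most $C_1$ cells of $|\cdot|_{j+1}$-diameter at most $1$, where $C_1\geq2$ is a constant. If the cell has a subset of such diameter and of relative mass at least $1-\sigma$, we use this subset as one of the new cells. Otherwise we call the cell \emph{spread}. Here $\sigma>0$ is fixed with $1+\sqrt{C_1\sigma}\leq e^{c_0/4}$.

The relative masses $p_i$ of the new cells satisfy $\sum\sqrt{p_i}\leq\sqrt{C_1}$, and $\sum\sqrt{p_i}\leq e^{c_0/4}$ if the cell is not spread. Let $Q_0,Q_1,\dots$ be the cells of a $\nu$-random point and let $s$ be the number of spread cells among $Q_0,\dots,Q_{n-1}$. Successive conditioning gives
\[
\mathbf{E}\big[\nu(Q_n)^{-1/2}C_1^{-s/2}\big]\leq e^{c_0n/4}.
\]
Since $\nu(Q_n)\leq e^{-c_0n}$, we have $s\geq c_1n$ with $c_1:=c_0/(4\log C_1)$, except with exponentially small probability.

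\textbf{Step 4.} Fix $h$ such that $2\delta_h/\omega<c_1/10$ and the proportion in (\ref{porous}) is at most $1/100$. Let $Y_1,\dots,Y_\ell$ be independent with law $\nu$, let $x$ be arbitrary, and put $Y=x-\sum_iY_i$. Let $\mathcal{F}_j$ be generated by the cells of level $j$ of the $Y_i$. Call $j$ \emph{active} if at least $c_1\ell/2$ of these $\ell$ cells are spread. By Step 3, at least $c_1n/2$ levels $j<n$ are active, except with exponentially small probability.

\textbf{Claim.} If $\ell$ is a sufficiently large constant, then at every active level $j>h$
\[
\mathbf{P}\big(\dist_j(Y,G_j)<3\mid\mathcal{F}_j\big)\leq1/2,
\]
where $\dist_j$ refers to $|\cdot|_j$.

To see this, generate each $Y_i$ by drawing two independent candidates from its cell and tossing a fair coin. In a spread cell the difference $v$ of the candidates satisfies $1/(2a')\leq|v|_j\leq1$ with probability at least $\sigma$. Fix an integer $q\geq(a')^{h+1}$. For large $\ell$, with probability at least $3/4$ there are so many such differences that $q^2$ of them lie within $|\cdot|_j$-distance $q^{-2}$ of a single vector $v$ in this annulus. Fix everything except the corresponding $q^2$ coins. Then $|Y-y-\iota v|_j\leq1$, where $y$ is fixed and $\iota$ is binomial with parameters $q^2$ and $1/2$.

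If $\dist_j(Y,G_j)<3$, the segment $y+[\iota,\iota+1]v$ lies in $G_j^+$. With probability at least $15/16$, $\iota$ takes one of $4q$ consecutive values. Their segments have total $|\cdot|_{j-h}$-length at least $1$, so by (\ref{porous}) at most $4q/50$ of them lie in $G_j^+$. Each value has probability at most $1/q$. The Claim follows from $\frac14+\frac1{16}+\frac4{50}<\frac12$.

Fix $h'$ with $\ell a^{-h'}\leq1$. On an atom of $\mathcal{F}_{j+h'}$ the point $Y$ varies by at most $1$ in $|\cdot|_j$. Let $I_j$ be the indicator of the union of the atoms on which $\dist_j(Y,G_j)>1$ throughout. By the Claim, $\mathbf{E}[I_j\mid\mathcal{F}_j]\geq1/2$ at active levels $j>h$. Apply Azuma's inequality to $I_j-\mathbf{E}[I_j\mid\mathcal{F}_j]$ along each residue class modulo $h'$. It shows that $\sum_{h<j<n}I_j\geq c_1n/5$, except with a probability which is exponentially small uniformly in $x$. But if $Y\in H^+$, this sum is at most $c_1n/10$ by (\ref{most}). This contradicts (\ref{conv}).
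\end{proof}

The derivative $\dot\pi$ was included in order to obtain the second assertion of the next result.

\begin{corollary}\label{bounds}
For almost every $z\in\Omega$ with $\Delta<N$ there are $c>0$ and $\Lambda_n=e^{o(n)}$ such that for all $x\in\A$ the set $\mathcal{P}=\{w\in W^n\mid|\varphi_z(x,w)|\leq1\}$ satisfies
\[
\#\mathcal{P}\leq\Lambda_n(N/\Delta)^n.
\]
Furthermore, for every hyperplane $H\subset\A$ and every $\rho\geq e^{-n}$, each of the conditions
\[
\dist(\dot\pi_z(w),H)\leq\rho,\qquad\dist(\varphi_z(x,w),H)\leq\rho
\]
holds for at most $\Lambda_n\rho^c(N/\Delta)^n$ words $w\in\mathcal{P}$.
\end{corollary}

\begin{proof}
The first bound is Proposition \ref{count} for $V=\{0\}\times\A$, where $J(V)=\Delta$. For the others we may assume $\rho<1$. Let $j=\lfloor c'\log(1/\rho)\rfloor$ with a small constant $c'>0$.

Write $H=y+H_0$ with a subspace $H_0$, and take $V=\{0\}\times H_0$. Then $J(V_i)\geq a\Delta$ for all $i$, so $e^{\chi_j(V)}\leq e^{-cj}(N/\Delta)^j$. Under the first condition,
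\[
|(x,y)-\Pi(w)|_0\leq C(|T^{-1}|^n+\rho).
\]
Hence, for small $c'$, the prefix of length $j$ is $C$-close to $(x,y)$. There are $\lessapprox e^{-cj}(N/\Delta)^j$ such prefixes. By the first bound, each has $\lessapprox(N/\Delta)^{n-j}$ continuations in $\mathcal{P}$.

Under the second condition, write $w=uv$ with $v\in W^j$. Since $\varphi(x,u)$ is bounded, there are $\lessapprox(N/\Delta)^{n-j}$ choices of $u$. For given $u$, the point $\pi(v)$ lies within $\rho$ of the hyperplane $\varphi(x,u)-T^{-j}H$. For small $c'$, Lemma \ref{sep} leaves at most $C(N/\Delta)^{j/2}$ choices of $v$.
\end{proof}

By a finite covering, the radius $1$ in the definition of $\mathcal{P}$ may be replaced by any constant.

\section{A local limit theorem for reachable sets\label{s4}}

The distribution of the points reachable from $x$ is described by the powers of the operator
\[
\mathcal{R}_z\psi(x):=\frac{\Delta}{N}\sum_{w\in W}\psi(\varphi_z(x,w)),
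\]
which is positive and preserves the integral. We will show that these powers converge uniformly in $x$. We need the following special case of He and de Saxc\'e \cite[Theorem 2.1]{HdS}. For $\A=\R$ it is due to Bourgain \cite{Bo}.

\begin{theorem}\label{HdS}
For every $c>0$ there are $s\in\mathbb{N}$ and $\varepsilon,\gamma>0$ such that the following holds for all small $\delta>0$. Let $\eta$ be a probability measure on $\delta^{-\varepsilon}\B$ which gives mass at most $\delta^{-\varepsilon}\rho^c$ to the $\rho$-neighborhood of every hyperplane, for all $\rho\geq\delta$. Then the law $\eta_s$ of a product of $s$ independent $\eta$-distributed elements of $\A$ satisfies $|\hat\eta_s(\xi)|\leq\delta^\gamma$ for $|\xi|=1/\delta$.
\end{theorem}

In \cite{HdS} it is also required that the sets $\{y\mid|\det(y-x)|\leq\delta^{\varepsilon_0}\}$ have mass at most a small power of $\delta$, where $\varepsilon_0$ is the constant of that theorem. In $\A$ such a set lies within $\delta^{\varepsilon_0/d}$ of a union of $r$ hyperplanes. So this requirement follows from our assumption if $\varepsilon$ is small enough.

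We call a sequence of random elements of $\A$, indexed by $n$, \emph{diffuse} if for some $c>0$ the probability of the $\rho$-neighborhood of every hyperplane is $\lessapprox\rho^c$ for all $\rho\geq e^{-n}$. The next proposition is a relative of Bourgain's projection theorem \cite{Bo}. It does not prescribe the scale of the set $F$, which allows us to apply it to unions of very eccentric boxes.

\begin{proposition}\label{incidence}
Let $\kappa,C>0$ and $p=e^{-\kappa n}$. Along no sequence $n\to\infty$ do there exist

(i) a union $F\subset C\B$ of dyadic cubes of side at least $e^{-Cn}$ with $\vol F\lessapprox p$,

(ii) a random pair $(b,y)\in C\B\times C\B$ such that $y$ is diffuse, and

(iii) a measurable set $G\subset\B\times\B$ with $\vol G\gtrapprox p^2$,

\noindent such that, uniformly for $(t,x)\in G$, the random point $b+x-yt$ is diffuse and lies in $F$ with probability $\gtrapprox1$.
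\end{proposition}

\begin{proof}
Suppose that these objects exist, and let $c$ be a common exponent of diffuseness.

\textbf{Step 1.} Let $\sigma$ be a power of $2$ comparable to $e^{-\kappa'n}$, where $0<\kappa'<\min\{1,\kappa/(4d)\}$. After subdivision and an increase of $C$, the cubes of $F$ have a common side $r_0$ with $e^{-Cn}\leq r_0\leq\sigma$. A \emph{slab} is a set $\{x\mid x_i\in Q\}$, where $Q\subset\mathbb{K}_i$ is a dyadic interval or square of side $\sigma$. Remove from $F$ all slabs which meet it in volume at least $\sigma^{c/2}p$. There are $\lessapprox\sigma^{-c/2}$ of them, so $b+x-yt$ lies in their union with probability $\lessapprox\sigma^{c/2}$. Hence the assumptions remain valid, and now
\begin{equation}
\vol\{(e,e')\in F^2\mid\min_i|e_i-e_i'|<\sigma\}\lessapprox\sigma^{c/2}p^2.\label{slab}
\end{equation}

\textbf{Step 2.} Take independent copies $(b^j,y^j)$, $j=1,2,3$, of $(b,y)$ and put $e^j=b^j+x-y^jt$. Call the triple \emph{separated} if any two of the $y^j$ differ by at least $\tau$ in every coordinate. Since $y$ is diffuse, we can choose $\tau=e^{-o(n)}$ such that for every $(t,x)\in G$, with probability $\gtrapprox1$, the triple is separated and $e^1,e^2,e^3\in F$. Thus
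\begin{equation}
\mathbf{E}\big[1_{\mathrm{sep}}\vol\{(t,x)\mid e^1,e^2,e^3\in F\}\big]\gtrapprox p^2.\label{triple}
\end{equation}
For a separated triple let $\alpha=(y^3-y^2)/(y^1-y^2)$. All coordinates of $y^1-y^2$, $\alpha$, and $1-\alpha$ have modulus $e^{o(n)}$. Moreover, $e^3=\alpha e^1+(1-\alpha)e^2+b'$ with $b'$ independent of $(t,x)$. Put $h(v)=\int_F1_F(\alpha e+v)\,de$. Using $e^1,e^2$ as coordinates, we see that the volume in (\ref{triple}) is
\[
\lessapprox\int_Fh((1-\alpha)e+b')\,de\lessapprox p^{1/2}\|h\|_2.
\]
With $\Phi:=|\hat1_F|^2$ we have $\|h\|_2^2=\int\Phi(\xi)\Phi(\alpha\xi)\,d\xi\leq(\vol F)^3\lessapprox p^3$. Hence we can fix $y^1,y^2$ such that the conditional expectation of $1_{\mathrm{sep}}\|h\|_2^2$ is $\gtrapprox p^3$, and then separation has conditional probability $\gtrapprox1$. Let $\eta$ be the law of $\alpha$ given $y^1,y^2$ and separation. It is diffuse, and the operator
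\[
\mathcal{D}g(\xi):=\int g(\alpha\xi)\,d\eta(\alpha)
\]
on $L^2(\A)$ satisfies $\langle\mathcal{D}\Phi,\Phi\rangle\gtrapprox p^3$.

Since $\|\mathcal{D}\|\lessapprox1$ and $\|\Phi\|_2^2\lessapprox p^3$, it follows that $\|\Phi\|_2^2\gtrapprox p^3$ and $\|\mathcal{D}\Phi\|_2\gtrapprox\|\Phi\|_2$. The operator $\mathcal{D}$ is normal because $\A$ is commutative. The spectral theorem and Jensen's inequality therefore give
\begin{equation}
\|\mathcal{D}^s\Phi\|_2^2\gtrapprox p^3\quad\text{for every fixed }s.\label{energy}
\end{equation}

\textbf{Step 3.} We have $0\leq\mathcal{D}^s\Phi\lessapprox p^2$, $\int\mathcal{D}^s\Phi\lessapprox p$, and
\[
\mathcal{D}^s\Phi(\xi)=\int_F\int_F\hat\eta_s(\xi(e-e'))\,de\,de'.
\]
We estimate the contributions of three ranges of $\xi$ to $\|\mathcal{D}^s\Phi\|_2^2$.

The range $|\xi|\leq\sigma^{-2}$ contributes $\lessapprox\sigma^{-2d}p^4\lessapprox p^{7/2}$.

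Next, $\|1_F-1_F(\cdot+v)\|_2^2\leq C|v|\vol F/r_0$. Plancherel's theorem, averaged over $|v|\leq1/R$, gives $\int_{|\xi|>R}\Phi\leq C\vol F/(r_0R)$. Hence the range $|\xi|\geq e^{2n}/r_0$ contributes $\lessapprox e^{-n}p^3$.

In the remaining range, $\sigma^{-1}\leq|\xi(e-e')|\leq e^{C'n}$ for all pairs outside the set in (\ref{slab}). With a smaller exponent, the diffuseness estimate for $\eta$ holds for all $\rho\geq e^{-C'n}$. Take $s$ and $\gamma$ from Theorem \ref{HdS} for this exponent, and apply it with $\delta=1/|\xi(e-e')|$. We get $\mathcal{D}^s\Phi(\xi)\lessapprox(\sigma^\gamma+\sigma^{c/2})p^2$, so this range contributes $\lessapprox(\sigma^\gamma+\sigma^{c/2})p^3$.

All three contributions are exponentially smaller than $p^3$, contradicting (\ref{energy}).
\end{proof}

We can now prove the local limit theorem. The idea is that a state which is exceptional at time $2n$ has many successors at time $n$ which are again exceptional. Under small changes of the state and of $z$, these successors move like the points $b+x-yt$ above. So the exceptional sets at time $2n$ are much smaller than the square of those at time $n$, which excludes every finite exponential rate of decay.

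\begin{theorem}\label{llt}
Let $W$ be a code. For almost every $z\in\Omega$ with $\Delta_z<N$, the law of $\pi_z(w)$, where $w\in W^{\mathbb{N}}$ has independent uniformly distributed letters, has a H\"older continuous density $\varrho_z$, and for every $\psi\in C_c(\A)$
\[
\mathcal{R}_z^n\psi\to\varrho_z\int\psi\quad\text{uniformly on }\A.
\]
\end{theorem}

\begin{proof}
Let $\psi_z(x)$ be smooth in $(z,x)$ with $\int\psi_z=0$, and let the supports of the $\psi_z$ be bounded locally uniformly in $z$. Put $g_n(z,x)=\mathcal{R}_z^n\psi_z(x)$. These functions have bounded supports, uniformly in $n$ and locally uniformly in $z$. In Steps 1 to 4 we show that $\|g_n(z,\cdot)\|_\infty$ decays exponentially for almost every $z$ with $\Delta_z<N$.

\textbf{Step 1.} We prove exponential decay in $L^2$ by splitting off a sparse set of letters, as in Shmerkin \cite{Sh14}. With $M(\xi)=N^{-1}\sum_{w\in W}e^{-2\pi\imath\tr(\xi T\pi_z(w))}$,
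\[
\|g_n(z,\cdot)\|_2^2=\Delta^n\int|\hat\psi_z(\xi)|^2\prod_{j<n}|M(T^j\xi)|^2\,d\xi.
\]
Choose $\ell$ with $N^{\ell-1}>\Delta^\ell$. It suffices to consider $n=k\ell$. Let
\[
d\lambda_n=\Delta^n\prod_{j<n,\ \ell\nmid j}|M(T^j\xi)|^2\,d\xi.
\]
For $\phi\in C_c^\infty(\A)$, the integral $\int|\hat\phi|^2d\lambda_n$ is the squared $L^2$ norm of the $k$th iterate of $\phi$ under the operator of the code $W^{\ell-1}\times\{w_0\}$, $w_0\in W$. By Corollary \ref{bounds} for this code it is $\lessapprox1$.

For almost every $z$, the difference $v$ of two fixed values $T\pi_z(w)$, $w\in W$, is invertible, and Lemma \ref{EK} applies to $\theta=T^\ell$. Since $|M(\xi)|\leq1-c\dist(\tr(\xi v),\mathbb{Z})^2$, there is $\delta>0$ such that the omitted product $\prod_{j<k}|M(\theta^j\xi)|$ is exponentially small for $e^{-\delta n}\leq|\xi|\leq e^{\delta n}$. For smaller $\xi$ we have $|\hat\psi_z|\leq Ce^{-\delta n}|\hat\phi|$, where $\phi$ is fixed with $\int\phi=1$. For larger $\xi$ we have $|\hat\psi_z|^2\leq Ce^{-2\delta n}\sum_i|\widehat{\partial_i\psi_z}|^2$. Integration against $\lambda_n$ proves the decay.

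\textbf{Step 2.} Define
\[
E_n(z,\varepsilon):=\{x\mid|g_n(z,x)|\geq e^{-\varepsilon n}\},\quad
\kappa(z):=\sup_{\varepsilon>0}\liminf_{n\to\infty}\frac{-\log\vol E_n(z,\varepsilon)}{n}.
\]
By Step 1, $\kappa(z)>0$ almost everywhere. Suppose that $\kappa(z)<\infty$ on a set of positive measure. By Egorov's theorem this set has a subset $Z$ of positive measure, relatively compact in $\Omega$, with three properties. First, Corollary \ref{bounds} holds on $Z$ with common $c$ and $\Lambda_n$. Second, $\inf_Z\kappa(z)>0$. Third, for every $j$ there are $\varepsilon^{(j)}>0$ and $n_j$ with
\[
\vol E_n(z,\varepsilon^{(j)})\leq e^{-(\kappa(z)-1/j)n}\quad\text{for }z\in Z,\ n\geq n_j.
\]
Let $\kappa$ be the essential infimum of $\kappa(z)$ on $Z$, delete the null set where $\kappa(z)<\kappa$, and put $p=e^{-\kappa n}$. Then
\begin{equation}
\sup_{z\in Z}\vol E_n(z,\varepsilon_n)\lessapprox p\quad\text{whenever }\varepsilon_n\to0.\label{upper}
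\end{equation}

On the other hand, for every $j$ the series $\sum_ne^{(\kappa+1/j)n}\vol E_n(z,1/j)$ diverges on a subset of $Z$ of positive measure. Hence $\int_Z\vol E_n(z,1/j)\,dz\geq e^{-(\kappa+2/j)n}$ for infinitely many $n$. For large $n$, the set $E_{n}(z,1/j)$ is covered by $N$ contracted copies of $E_{n-1}(z,2/j)$, so we may pass to even indices. Thus, along a sequence $n\to\infty$ and for suitable $\varepsilon_n\to0$,
\begin{equation}
\int_Z\vol E_{2n}(z,\varepsilon_n)\,dz\gtrapprox p^2.\label{lower}
\end{equation}

\textbf{Step 3.} If $|z-z'|\leq1/n$, corresponding coordinates of $T_z^n$ and $T_{z'}^n$ are comparable. A maximal packing therefore yields a cover of $Z$ by boxes $z_0(1+T_{z_0}^{-n}\B)$, $z_0\in Z$, of bounded total volume. For each of them, cover the supports of the $g_{2n}(z,\cdot)$ by translates of $T_{z_0}^{-n}\B$ of bounded total volume. By (\ref{lower}) there are $z_0\in Z$ and $x_0$ such that, with $T=T_{z_0}$, $\Delta=\Delta_{z_0}$, and $z(t)=z_0(1+T^{-n}t)$, the set
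\[
G:=\{(t,x)\in\B\times\B\mid z(t)\in Z,\ x_0+T^{-n}x\in E_{2n}(z(t),\varepsilon_n)\}
\]
has volume $\gtrapprox p^2$. For $w\in W^n$ put $b_w=\varphi_{z_0}(x_0,w)$ and $y_w=\dot\pi_{z_0}(w)$. Taylor's formula in each coordinate gives, for $t,x\in\B$,
\begin{equation}
\varphi_{z(t)}(x_0+T^{-n}x,w)=\big(1+T^{-n}O(n)\big)\big(b_w+x-y_wt+T^{-n}O(1)\big).\label{taylor}
\end{equation}
Let $\mathcal{P}=\{w\in W^n\mid|b_w|\leq C\}$. If $C$ is large, then for $(t,x)\in G$ and $z=z(t)$
\[
g_{2n}(z,x_0+T^{-n}x)=(\Delta_z/N)^n\sum_{w\in\mathcal{P}}g_n\big(z,\varphi_z(x_0+T^{-n}x,w)\big).
\]
The left side has modulus $\gtrapprox1$. By Corollary \ref{bounds}, $|g_n|\lessapprox1$ and $\#\mathcal{P}\lessapprox(N/\Delta)^n$. Hence there are $\varepsilon_n'\to0$, $\varepsilon_n'\geq n^{-1/2}$, such that the point (\ref{taylor}) lies in $E_n(z(t),\varepsilon_n')$ for $\gtrapprox(N/\Delta)^n$ words of $\mathcal{P}$. In particular, $\#\mathcal{P}\gtrapprox(N/\Delta)^n$.

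Let $(b,y)=(b_w,y_w)$ with $w$ uniformly distributed in $\mathcal{P}$. By Corollary \ref{bounds} at $z_0$, $y$ is diffuse. By the same corollary at $z(t)$, and since the errors in (\ref{taylor}) are exponentially small, $b+x-yt$ is diffuse uniformly on $G$. With probability $\gtrapprox1$ this point lies in
\[
F_0:=E+n^2T^{-n}\B,\qquad E:=\bigcup\{E_n(z(t),\varepsilon_n')\mid t\in\B,\ z(t)\in Z\}.
\]

\textbf{Step 4.} We show that $\vol F_0\lessapprox p$. The function $(t,x)\mapsto g_n(z(t),T^{-n}x)$ on $\B\times\A$ has Lipschitz constant $\lessapprox1$. Indeed, each of its terms has gradient $O(n)(\Delta/N)^n$. By (\ref{taylor}), which holds for every $x_0$, and by Corollary \ref{bounds}, only $\lessapprox(N/\Delta)^n$ terms are nonzero near any point.

Consequently, for a suitable $\tau=e^{-o(n)}$ and a maximal $\tau$-separated set $\{t_j\}$ in $\{t\in\B\mid z(t)\in Z\}$,
\[
E+\tau T^{-n}\B\subset\bigcup_jE_n(z(t_j),2\varepsilon_n').
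\]
There are $e^{o(n)}$ points $t_j$, so this set has volume $\lessapprox p$ by (\ref{upper}). Enlarging $\tau$ to $n^2$ multiplies the volume by at most $C(n^2/\tau)^d=e^{o(n)}$. Thus $\vol F_0\lessapprox p$.

Let $F$ be the union of the dyadic cubes of a fixed side comparable to $|T|^{-n}$ which meet $F_0$. Then $\vol F\lessapprox p$, and $F$, $(b,y)$, $G$ contradict Proposition \ref{incidence}. Hence $\kappa(z)=\infty$ almost everywhere.

Fix such a $z$. The function $g_n(z,\cdot)$ has Lipschitz constant at most $e^{Cn}$. If $\varepsilon\leq1$ and $\|g_n(z,\cdot)\|_\infty\geq2e^{-\varepsilon n}$, then $\vol E_n(z,\varepsilon)\geq e^{-d(C+1)n}$. This is impossible for small $\varepsilon$ and large $n$, which proves exponential decay in the supremum norm.

\textbf{Step 5.} Fix $\phi\in C_c^\infty(\A)$ with $\int\phi=1$ and take $\psi_z=\mathcal{R}_z\phi-\phi$. Then $\mathcal{R}_z^n\phi$ converges uniformly and exponentially fast to a function $\varrho_z$. Since the Lipschitz constants grow at most exponentially, $\varrho_z$ is H\"older continuous. The function $\mathcal{R}_z^n\phi$ is the convolution of the law of $\pi_z(w)$, $w\in W^n$, with the approximate identity $\Delta^n\phi(T^n\cdot)$. So $\varrho_z$ is the asserted density.

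Finally, take $\psi_z=\psi-\phi\int\psi$, where $\psi$ runs through a countable family in $C_c^\infty(\A)$ which is uniformly dense among the continuous functions supported in each ball $k\B$, $k\in\mathbb{N}$. This gives the convergence for these $\psi$. By positivity of $\mathcal{R}_z$ it extends to $C_c(\A)$.
\end{proof}

\section{Control sets for finite control ranges\label{s5}}

We return to system (\ref{sys}), with $B$ and $U$ fixed as in the introduction. Its solutions are denoted by $\varphi(k,x,u)$, and $\mathbf{R}(x)$ is the set reachable from $x$ in positive time. As in \cite{CCS}, a \emph{control set} is a nonvoid set $D$ which is maximal with two properties: $D\subset\overline{\mathbf{R}(x)}$ for all $x\in D$, and every $x\in D$ can be kept in $D$ for all times. Different control sets are disjoint.

Let $A$ be invertible and hyperbolic, and write $x=x^++x^-\in E^u\oplus E^s$. If one of these spaces is trivial, we give it volume $1$ and determinant $1$. For $u\in U^{\mathbb{Z}}$ the unique solution bounded on $\mathbb{Z}$ has at time $0$ the value
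\[
e(u)=-\sum_{k\geq0}(A^+)^{-k-1}(Bu_k)^++\sum_{k\geq0}(A^-)^k(Bu_{-k-1})^-.
\]
Let $X^\pm$ be the compact set of all $e(u)^\pm$. It is the support of the law $\mu^\pm$ of $e(u)^\pm$ for independent uniformly distributed $u_k$. Since $X^\pm$ is a union of $\#U$ affine copies of itself,
\begin{equation}
\vol X^\pm\leq(\#U/\Delta^\pm)\vol X^\pm.\label{volume}
\end{equation}

\begin{proposition}\label{generic}
Almost every $A\in\R^{d\times d}$ is invertible and hyperbolic, satisfies $\Delta^\pm\neq\#U$, and has the following properties.

(i) For every $L\in\mathbb{N}$ and $W\subset U^L$ with $\#W>(\Delta^+)^L$ there is a H\"older continuous probability density $\varrho_W$ on $E^u$ such that for all $\psi\in C_c(E^u)$
\begin{equation}
\left(\frac{(\Delta^+)^L}{\#W}\right)^n\sum_{w\in W^n}\psi\big(\varphi(nL,x,w)^+\big)\to\varrho_W(x^+)\int\psi\label{limit}
\end{equation}
uniformly in $x\in\R^d$. For $W=U$ this is the density of $\mu^+$.

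(ii) If $\Delta^-<\#U$, then $\mu^-$ has a H\"older continuous density on $E^s$.
\end{proposition}

\begin{proof}
Almost every matrix has simple eigenvalues, none of modulus $0$ or $1$, and satisfies $\Delta^\pm\neq\#U$. It has the form $A=P\lambda P^{-1}$, where $\A$ is one of finitely many algebras as in Section \ref{s2}, $\lambda\in\A$ acts by multiplication, and $P:\A\to\R^d$ is a linear isomorphism. For almost every $P$, all coordinates of the vectors $P^{-1}B(u-u')$, $u\neq u'$, are nonzero. Fix such a $P$ and a division of the coordinates into unstable and stable ones.

Apply Theorem \ref{llt} in the unstable coordinates, with $z=1/\lambda^+$ and $\Gamma=-(P^{-1}BU)^+$, to each of the countably many codes. Apply it also in the stable coordinates, with $z=\lambda^-$ and $W=\Gamma=(P^{-1}BU)^-$. This gives (i) and (ii) for almost every $\lambda$. By Fubini's theorem, the Borel set of exceptional matrices has a null preimage under $(P,\lambda)\mapsto P\lambda P^{-1}$. This map is a submersion where the eigenvalues are simple, so the exceptional set is null.
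\end{proof}

Assertion (ii) with $E^s=\R^d$ contains the result on self-affine sets.

\begin{corollary}\label{affine}
Let $\Gamma\subset\R^d$ be finite. For almost every $M\in\R^{d\times d}$ with spectral radius less than $1$ and $\#\Gamma\,|\det M|>1$, the law of $\sum_{k\geq0}M^k\gamma_k$, with independent uniformly distributed $\gamma_k\in\Gamma$, has a H\"older continuous density. In particular, its support is the closure of its interior.
\end{corollary}

The next theorem is the first main result.

\begin{theorem}\label{controlset}
Let $U$ be finite with $\#U\geq2$, and let $B$ be injective on $U$. For every $A$ as in Proposition \ref{generic}, hence for almost every $A$, system (\ref{sys}) has the following properties.

(i) If $\Delta^+>\#U$, the states admitting a bounded forward trajectory form a null set. If $\Delta^+<\#U$, there are a compact set $Q$ with nonvoid interior and a feedback $\mathbf{u}:Q\to U$ with $Ax+B\mathbf{u}(x)\in Q$ for all $x\in Q$. Such a set and feedback then exist for all matrices in a neighborhood of $A$.

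(ii) If $\Delta^+<\#U$, then
\[
D:=O+X^-,\qquad O:=\{x\in E^u\mid\varrho_U(x)>0\},
\]
is a bounded control set, $\overline{D}=X^++X^-$, and $\overline{\mathbf{R}(x)}=E^u+X^-$ for all $x\in D$.

(iii) A control set with nonvoid interior exists if and only if $\max\{\Delta^+,\Delta^-\}<\#U$. In this case $D$ is the only one.
\end{theorem}

\begin{proof}
(i) A bounded forward trajectory requires $x^+\in X^+$, so the first assertion follows from (\ref{volume}). Let $\Delta^+<\#U$. Choose a closed ball $Q^+\subset O$, and a large closed ball $Q^-\subset E^s$ of an adapted norm with $A^-Q^-+(BU)^-\subset\mathrm{int}\,Q^-$. Put $Q_0=Q^++Q^-$. Apply (\ref{limit}) with $W=U$ and a nonzero $\psi\geq0$ supported in $\mathrm{int}\,Q^+$. It gives $n$ such that every point of $Q_0$ can be steered in time $n$ into a fixed compact subset of $\mathrm{int}\,Q_0$. For nearby matrices the same controls still lead into $Q_0$. Let $Q\supset Q_0$ be the set of points which can be steered into $Q_0$ in at most $n$ steps. It is compact, and each of its points has a successor in $Q$.

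(ii) The set $O$ is open in $E^u$, and $\overline{O}=X^+$. From (\ref{limit}) we get
\[
\varrho_U(x^+)=\frac{\Delta^+}{\#U}\sum_{u\in U}\varrho_U((Ax+Bu)^+).
\]
Hence
\begin{equation}
x^+\in O\quad\text{if and only if}\quad(Ax+Bu)^+\in O\text{ for some }u\in U.\label{back}
\end{equation}
The set $E^u+X^-$ is invariant under all controls. Therefore every $x\in D$ can be kept in $D$, and $\overline{\mathbf{R}(x)}\subset E^u+X^-$.

Conversely, let $y\in E^u+X^-$ with $y^-=e(v)^-$. For large $k$ the controls $v_{-k},\dots,v_{-1}$ take all stable components in $X^-$ close to $y^-$. They take a nonvoid open set of unstable components close to $y^+$. By (\ref{limit}) this open set can be reached from $x^+\in O$. So $y\in\overline{\mathbf{R}(x)}$.

For maximality, let $D'\supset D$ have the two defining properties. Then $D'\subset E^u+X^-$. Every point of $D'$ can be steered into the open set $O+E^s$, so it lies in $D$ by (\ref{back}).

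(iii) If $\Delta^\pm<\#U$, then $X^-$ has interior points by Proposition \ref{generic}(ii), and so has $D$. Conversely, let $D'$ be a control set with nonvoid interior. For $x\in D'$ there are times $k_j\to\infty$ and controls $u^j$ with $\varphi(k_j,x,u^j)\to x$. Contraction in $E^s$ gives $x^-\in X^-$, and backward contraction in $E^u$ gives $x^+\in X^+$. Thus $D'\subset X^++X^-$, and (\ref{volume}) implies $\Delta^\pm<\#U$. Since $D$ is dense in $X^++X^-$, it meets $D'$. Hence $D'=D$.
\end{proof}

The following example, an instance of the Pisot obstruction in \cite{CP}, shows that controllability of $(A,B)$ cannot replace the exclusion of a null set.

\begin{example}\label{golden}
Let $d=1$, $A=(1+\sqrt5)/2$, $B=1$, and $U=\{0,1\}$, so that $\Delta^\pm<2$. For $x$ in the dense set $\mathbb{Z}[A]$, the points of $\mathbf{R}(x)$ lie in $\mathbb{Z}[A]$ and have bounded Galois conjugates. Hence every bounded interval contains only finitely many of them, and there is no control set with nonvoid interior.
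\end{example}

\section{Total invariance pressure\label{s6}}

We first recall the definition from \cite[Section 5]{CCS}. Let $K\subset D$ be compact and $f\in C(\overline{D}\times U,\R)$. A set $\mathcal{S}$ of controls is $(\tau,K,D)$-spanning if every $x\in K$ is kept in $D$ up to time $\tau$ by some $u\in\mathcal{S}$. It becomes totally spanning when each $u\in\mathcal{S}$ is paired with one point $x_u\in K$ which it keeps in $D$ up to time $\tau$. With the infimum taken over all these choices,
\[
P_{tot}(f,K,D):=\limsup_{\tau\to\infty}\frac1\tau\log\inf\sum_{u\in\mathcal{S}}\exp\sum_{k=0}^{\tau-1}f(\varphi(k,x_u,u),u_k).
\]
If $f$ depends only on the control value, this is the invariance pressure $P_{inv}(f,K,D)$.

Let $\mathcal{M}$ be the set of shift invariant probability measures on $U^{\mathbb{Z}}$. The entropy $h(\nu)$ is affine and upper semicontinuous on $\mathcal{M}$. The following formula is the second main result.

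\begin{theorem}\label{pressure}
Under the assumptions of Theorem \ref{controlset}, let $\Delta^+<\#U$ and $D=O+X^-$. Let $K\subset D$ be a compact set whose projection $K^+$ has positive volume in $E^u$, for instance a compact set with nonvoid interior. Then for every $f\in C(\overline{D}\times U,\R)$
\[
P_{tot}(f,K,D)=\log\Delta^++\min\left\{\int f(e(u),u_0)\,d\nu(u)\ \Big|\ \nu\in\mathcal{M},\ h(\nu)\geq\log\Delta^+\right\}.
\]
\end{theorem}

\begin{proof}
The minimum exists by upper semicontinuity of $h$. Denote it by $f_*$, denote the integral by $\nu(f)$, and fix $\varepsilon>0$.

\textbf{Step 1.} Call the sum of $f$ along a trajectory its cost. For $w\in U^n$ let $\Sigma(w)$ be the cost over one period of the periodic trajectory with control $w$. This trajectory lies in $\overline{D}=X^++X^-$. By hyperbolicity there is $\alpha<1$ such that two trajectories in $\overline{D}$ on $\{0,\dots,n\}$ with the same control differ at time $k$ by at most $C\alpha^{\min\{k,n-k\}}$. Since $f$ is uniformly continuous,
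\begin{equation}
\text{every trajectory in $\overline{D}$ with control $w\in U^n$ has cost }\Sigma(w)+o(n),\label{cost}
\end{equation}
with a uniform error term.

\textbf{Step 2.} We prove the lower bound. The initial states kept in $D$ by one word of length $\tau$ project to a set of volume at most $C(\Delta^+)^{-\tau}$ in $E^u$. Hence a spanning set contains at least $2c(\Delta^+)^\tau$ different words, for some $c>0$.

Let $Y_\tau=\{w\in U^\tau\mid\Sigma(w)\leq(f_*-\varepsilon)\tau\}$, and suppose that $\#Y_\tau\geq c(\Delta^+)^\tau$ for infinitely many $\tau$. Concatenate independent uniformly distributed words of $Y_\tau$ and average over $\tau$ shifts. This gives $\nu_\tau\in\mathcal{M}$ with $h(\nu_\tau)\geq\log\Delta^+-o(1)$ and, by (\ref{cost}), $\nu_\tau(f)\leq f_*-\varepsilon+o(1)$. A limit point contradicts the definition of $f_*$.

So for large $\tau$ every spanning set contains at least $c(\Delta^+)^\tau$ words outside $Y_\tau$. By (\ref{cost}), $P_{tot}(f,K,D)\geq\log\Delta^++f_*-\varepsilon$.

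\textbf{Step 3.} For the upper bound we first choose a code. Mixing a minimizing measure with the uniform Bernoulli measure gives $\nu\in\mathcal{M}$ with $h(\nu)>\log\Delta^+$ and $\nu(f)<f_*+\varepsilon$. Fix $\ell$ so large that the error in (\ref{cost}) for $n=\ell$ is at most $\varepsilon\ell$. The marginal of $\nu$ on $U^\ell$ has entropy at least $\ell h(\nu)$, and the mean of $\Sigma$ is less than $(f_*+2\varepsilon)\ell$.

By the law of large numbers, for large $q$ the typical sequences of $q$ independent blocks with this law form a set $W\subset U^L$, $L=q\ell$, with two properties: $\#W>(\Delta^+)^L$, and for each element of $W$ the values of $\Sigma$ on its $q$ blocks add up to at most $(f_*+2\varepsilon)L$. Hence every trajectory in $\overline{D}$ with control in $W^n$ has cost at most $(f_*+3\varepsilon)nL$.

\textbf{Step 4.} In $E^u$ choose a closed ball $Q\subset\{\varrho_W>0\}$ and a ball $B_{2\delta}(y)\subset O$. By (\ref{limit}) for $U$, there is $n_0$ such that every point of $K^+$ can be steered into $Q$ in time $n_0$. By (\ref{limit}) for $W$, for all large $n$ every $x\in Q$ is steered into $B_\delta(y)$ by some $w\in W^n$. The same word steers $x+(A^+)^{-nL}B_\delta(0)$ into $O$. At most $C(\Delta^+)^{nL}$ of these sets cover $Q$.

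Concatenation gives at most $C(\Delta^+)^{nL}$ controls in $U^{n_0}\times W^n$ such that every $x\in K$ is steered into $D$ by one of them. By (\ref{back}), the whole trajectory then lies in $D$. Pair each control with a point of $K$ which it serves in this way, and discard the controls which serve none.

For given large $\tau$, take the least $n$ with $n_0+nL\geq\tau$. We obtain a totally $(\tau,K,D)$-spanning set with at most $C(\Delta^+)^\tau$ elements, each of cost at most $(f_*+3\varepsilon)\tau+C$. Thus $P_{tot}(f,K,D)\leq\log\Delta^++f_*+3\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For potentials on the control range, the minimization is finite dimensional.

\begin{corollary}
Under the assumptions of Theorem \ref{pressure}, every $f:U\to\R$ satisfies
\[
P_{inv}(f,K,D)=\log\Delta^++\min\Big\{\sum_{u\in U}p_uf(u)\ \Big|\ -\sum_{u\in U}p_u\log p_u\geq\log\Delta^+\Big\},
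\]
where $p$ ranges over the probability vectors on $U$. In particular, the invariance entropy is $\log\Delta^+$. The formula $P_{inv}(f,K,D)=\log\Delta^++\min f$ of \cite{CCS} holds if and only if $f$ attains its minimum at no fewer than $\Delta^+$ points.
\end{corollary}

\begin{proof}
Among the measures in $\mathcal{M}$ with marginal $p$, the Bernoulli measure has the largest entropy, namely $-\sum p_u\log p_u$. Among the vectors $p$ supported on $k$ given points, the largest entropy is $\log k$.
\end{proof}

\begin{example}
Let $U=\{0,1\}$, $B\neq0$, and $f(u)=u$, so that the cost counts the times at which the actuator is on. For almost every $A$ with $1<\Delta^+<2$, in any dimension, and for $K$ as in Theorem \ref{pressure},
\[
P_{inv}(f,K,D)=\log\Delta^++p,
\]
where $p\in(0,1/2)$ solves $-p\log p-(1-p)\log(1-p)=\log\Delta^+$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BMP} A. Bicchi, A. Marigo, and B. Piccoli, On the reachability of quantized control systems, IEEE Trans. Automat. Control 47 (2002), 546--563.

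\bibitem{Bo} J. Bourgain, The discretized sum-product and projection theorems, J. Anal. Math. 112 (2010), 193--236.

\bibitem{CP} Y. Chitour and B. Piccoli, Controllability for discrete systems with a finite control set, Math. Control Signals Systems 14 (2001), 173--193.

\bibitem{CCS} F. Colonius, J.A.N. Cossich, and A.J. Santana, Controllability properties and invariance pressure for linear discrete-time systems, arXiv:1909.04382.

\bibitem{FF} D.-J. Feng and Z. Feng, Typical self-affine sets with non-empty interior, arXiv:2209.09126.

\bibitem{HS} K.G. Hare and N. Sidorov, Multidimensional self-affine sets: non-empty interior and the set of uniqueness, Studia Math. 229 (2015), 223--232.

\bibitem{HdS} W. He and N. de Saxc\'e, Semisimple random walks on the torus, arXiv:2204.11453.

\bibitem{Ho} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, Ann. of Math. 180 (2014), 773--822.

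\bibitem{Kawan} C. Kawan, Invariance Entropy for Deterministic Control Systems, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{KK} S. Kittle and C. Kogler, On $L^p$ density of self-similar measures and Bernoulli convolutions, arXiv:2611.17277.

\bibitem{KPRS} V. Kostina, Y. Peres, G. Ranade, and M. Sellke, Exact minimum number of bits to stabilize a linear system, arXiv:1807.07686.

\bibitem{NEMM} G. Nair, R.J. Evans, I. Mareels, and W. Moran, Topological feedback entropy and nonlinear stabilization, IEEE Trans. Automat. Control 49 (2004), 1585--1597.

\bibitem{PSS} Y. Peres, W. Schlag, and B. Solomyak, Sixty years of Bernoulli convolutions, in: Fractal Geometry and Stochastics II, Birkh\"auser, 2000, 39--65.

\bibitem{Ra} A. Rapaport, The exact overlaps conjecture for diagonal self-affine sets, arXiv:2612.02048.

\bibitem{Sh06} P. Shmerkin, Overlapping self-affine sets, Indiana Univ. Math. J. 55 (2006), 1291--1331.

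\bibitem{Sh14} P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, Geom. Funct. Anal. 24 (2014), 946--958.

\bibitem{Sh19} P. Shmerkin, On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions, Ann. of Math. 189 (2019), 319--391.

\bibitem{So} B. Solomyak, On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem), Ann. of Math. 142 (1995), 611--625.

\end{thebibliography}
\end{document}
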